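# A Firing Barrier to the Synchronization of Phase Oscillators via an Excitable Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the phase model of Orr and Ermentrout in which two identical oscillators, of frequency $\omega\ge1$, interact only through one excitable cell. Simulations suggested that the oscillators always synchronize. We prove that this is false, and we determine when they do synchronize if the feedback from the cell is weak. The drive $K$ onto the cell has two thresholds $C_0<C_1$, given by continued fractions. Below the firing threshold $C_0$, almost every solution synchronizes. Above it, invariant tori block the approach to synchrony. As the feedback tends to zero, the probability of synchronization tends to $0$ for $C_0<K\le C_1$ and to $(2/\pi)\arccos(C_1/K)$ for $K>C_1$. We next allow any feedback smaller than $\omega$, and find a set of drives of positive measure for which no solution that starts out of synchrony ever approaches it. Returning to weak feedback, we show that a small frequency difference creates a stable locked state at the barrier. Finally, we show that the barrier confines an infinite, initially incoherent population forever, and $N$ oscillators with random phases for a time of at least $N^{1/2-o(1)}$.

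## I. Introduction

Pacemaker cells are often not in direct contact. They communicate through tissue that is excitable, meaning that it rests when left alone and fires when driven hard enough. It is natural to expect that a firing medium is the better carrier of timing information, and so the better synchronizer. Here we examine this expectation in the smallest network where it can be posed.

Much of the work on mixtures of oscillatory and non-oscillatory units assumes global coupling (see [2, 3]), and coupling through a passive dendrite can be treated by linear theory (see [4]). Orr and Ermentrout [1] introduced a phase model for chains of oscillatory (O) and excitable (E) cells. Their weak coupling analysis covers the case of a small drive onto the E cells, and they explored the firing regime numerically. For the OEO chain with identical oscillators, they reported synchrony for all coupling strengths and concluded that it is the only attractor. They found bistability only in longer chains.

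The starting point of this paper is that the OEO chain is time reversible. Reversibility is known to produce conservative behavior in Josephson arrays [5], oscillator lattices [6], star networks with a special phase lag [7], and pairs of rotators [8]. The closest work is that of Pikovsky [9], who computes invariant tori for three theta neurons and attributes them to a reflection combined with an exchange of two cells. Our symmetry is of that type. We also use the Möbius structure of sinusoidally coupled phases [10, 11], which is known to restrict the locking of a forced rotator to integer ratios [12]. These ideas do not by themselves locate the tori or decide which solutions synchronize. For that we prove two facts about the forced E cell, valid for forcing of any size. Its firing rate increases with the forcing, and whenever it is stably locked it pulls the oscillators together.

We first prove these facts for an OE pair. We then obtain the limiting probability of synchronization in the OEO chain with weak feedback (Theorem 1). In this limit synchrony attracts almost everything below the firing threshold, and at no drive above it. We next show that synchronization fails completely, for a set of drives of positive measure, at every feedback smaller than the oscillator frequency (Theorem 2). We then add heterogeneity to the chain with weak feedback and obtain bistability, which survives when the symmetry is slightly broken (Theorem 3). We finish with large populations (Theorem 4).

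## II. Methods

The OEO chain of [1] is

$$
\begin{aligned}
\dot x&=\omega+d+a\sin(y-x),\\
\dot y&=f(y)+\tfrac K2\big[\sin(x-y)+\sin(z-y)\big],\\
\dot z&=\omega-d+a\sin(y-z),
\end{aligned}\tag{1}
$$

where $f(y)=1-b\cos y$. We call $a=c_{oe}$ the *feedback* and $K=2c_{eo}$ the *drive*. Throughout,

$$b>1,\qquad \omega\ge1,\qquad K>0,\qquad 0<a<\omega .$$

The values used in [1] are $b=1.1$ and $\omega=1$. We take $d=0$ unless we say otherwise. A solution *synchronizes* if $x-z\to0$ modulo $2\pi$. We write $P(a,K)$ for the probability that this happens when the initial condition is uniformly distributed on the three-torus.

Put $x=\theta+\pi/2+\delta$ and $z=\theta+\pi/2-\delta$. Then

$$
\begin{aligned}
\dot\theta&=\omega-a\cos\delta\,\cos(\theta-y),\\
\dot y&=f(y)+K\cos\delta\,\cos(\theta-y),\\
\dot\delta&=d-a\sin\delta\,\sin(y-\theta).
\end{aligned}\tag{2}
$$

The *coherence* of the pair is $r=|\cos\delta|$, so the E cell feels a forcing of amplitude $Kr$. Since $\dot\theta>0$, there is an analytic return map $\Pi(y,\delta)$ from $\theta=0$ to $\theta=2\pi$.

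For $d=0$, system (2) is unchanged by $\delta\mapsto-\delta$. It is also unchanged by $(t,\theta,y,\delta)\mapsto(-t,-\theta,-y,\delta)$. Hence $\Pi$ is reversible:

$$G\,\Pi\,G=\Pi^{-1},\qquad G(y,\delta)=(-y,\delta).\tag{3}$$

A number $\alpha$ is *Diophantine* if $|k\alpha-l|\ge ck^{-\sigma}$ for some $c,\sigma>0$ and all integers $k\ge1$ and $l$. Almost every number is Diophantine. We use four known theorems.

**(T1) Reversible KAM theorem** [13, 14]. Let $(\varphi,I)\mapsto(\varphi+2\pi I+au,\ I+av)$ be maps reversed by $(\varphi,I)\mapsto(-\varphi,I)$. Suppose $u,v$ are real analytic in $(\varphi,I,a)$ near $\mathbb T\times\{\alpha\}\times\{0\}$, with $\alpha$ Diophantine. For all small $a$ there is an analytic invariant curve $\psi\mapsto(\psi+U(\psi),\alpha+V(\psi))$ on which the map is $\psi\mapsto\psi+2\pi\alpha$. Here $U$ is odd, $V$ is even, and both tend to zero in $C^1$ as $a\to0$.

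**(T2) Herman–Yoccoz theorem** [15]. A smooth circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation.

**(T3) Herman's last geometric theorem** [16]. Let a smooth diffeomorphism, homotopic to the identity, be defined on an annular neighborhood of a smooth invariant circle with Diophantine rotation number. Suppose every noncontractible simple closed curve in the neighborhood meets its image. Then the circle is accumulated by other noncontractible smooth invariant curves.

**(T4) Normal hyperbolicity** [17]. A compact normally hyperbolic manifold of fixed points persists under small smooth perturbations, with any prescribed finite smoothness in the point and the parameter. If it is attracting and has no boundary, every nearby orbit is asymptotic to an orbit on the perturbed manifold. If it has a boundary, the perturbed manifold is locally invariant.

## III. Results

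We begin with one E cell under periodic forcing and then restore the feedback. Angle brackets denote the average over $0\le\theta\le2\pi$.

### A. OE pair

At $a=d=0$ the variable $\delta$ is constant, and

$$\omega\frac{dy}{d\theta}=\lambda-b\cos y+C\cos(\theta-y),\tag{4}$$

with $\lambda=1$ and $C=K\cos\delta$. Other values of $\lambda$ and $b$ will be needed only in the proof of Lemma 2. Let $\rho(C)=\lim_{\theta\to\infty}y/\theta$ be the rotation number.

Put $\tau=e^{i\theta}$, $w=e^{iy}$ and $D=\tau\,d/d\tau$. Then (4) becomes

$$2\omega Dw=(C\tau-b)+2\lambda w+(C/\tau-b)w^2 .\tag{5}$$

Its solutions are $w=p/q$, where

$$2\omega Dp=\lambda p+(C\tau-b)q,\qquad 2\omega Dq=-\lambda q-(C/\tau-b)p.\tag{6}$$

For real $\theta$, system (6) has trace zero and conserves $|q|^2-|p|^2$. If $(p,q)$ is a solution, so is $(\bar q,\bar p)$. The period map of (4) is therefore a Möbius automorphism of the unit disk, and it is elliptic exactly when $\rho\notin\mathbb Z$.

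We call $C$ *hyperbolic* if the period map is hyperbolic. In that case (4) has, modulo $2\pi$, one attracting periodic solution $y_+$ and one repelling one. All other solutions converge to $y_+$.

#### 1. Thresholds

**Lemma 1.** *There are numbers $0<C_0<C_1$ such that:*

- *each $C\in[0,C_0)$ is hyperbolic, with $\rho=0$;*
- *on $(C_0,C_1)$ the period map is elliptic, and $\rho$ is analytic with $\rho'>0$;*
- *each $C>C_1$ is hyperbolic, with $\rho=1$.*

*Proof.* Suppose $C>0$ is not hyperbolic. Each fixed point of the period map then gives a Floquet solution

$$(p,q)=\sum_{n\in\nu+\mathbb Z}(p_n,q_n)\tau^n,\qquad \nu\in\mathbb R,$$

whose coefficients decay rapidly and satisfy

$$(2\omega n-1)p_n=Cq_{n-1}-bq_n,\qquad (2\omega n+1)q_n=bp_n-Cp_{n+1}.\tag{7}$$

We claim that

$$J:=\langle\operatorname{Re}(p\bar q/\tau)\rangle>0 .$$

We have $J=\sum j_n$, where $j_n=\operatorname{Re}(p_{n+1}\bar q_n)$. Multiplying the two equations in (7) by $\bar p_n$ and $\bar q_n$ and adding real parts gives

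$$C(j_{n-1}-j_n)=(2\omega n-1)|p_n|^2+(2\omega n+1)|q_n|^2 .$$

Since $\omega\ge1$, the right side is nonnegative for $n\ge\frac12$ and nonpositive for $n\le-\frac12$. Summing from $+\infty$ gives $j_n\ge0$ for $n\ge-\frac12$. Summing from $-\infty$ gives $j_n\ge0$ for $n\le-\frac12$. If all $j_n$ vanished, then $p_n=q_n=0$ for $n>\frac12$, and (7) would make the solution zero. This proves the claim.

In the elliptic case choose the solution with $|q|>|p|$, and choose $\nu$ so that $\tau^{-\nu}q$ has winding number zero. Then $y=-2\arg(q+\bar p)$ solves (4), so $\rho=-2\nu$. The Floquet multipliers are simple, so $\nu$ and the solution are locally analytic in $C$. The periodic vector $\tau^{-\nu}(p,q)$ lies in the kernel of the symmetric operator

$$2\omega\begin{pmatrix}1&0\\0&-1\end{pmatrix}(D+\nu)-\begin{pmatrix}1&C\tau-b\\ C/\tau-b&1\end{pmatrix}.$$

Differentiating this relation in $C$ and taking the inner product with the same vector yields

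$$\rho'(C)=\frac{2J}{\omega\,(|q|^2-|p|^2)}>0 .$$

Thus the continuous function $\rho$ has positive derivative wherever it is not an integer, and so it is nondecreasing. For $C<b-1$, the interval $[-\pi,0]$ traps $y$, so $\rho=0$. For $C>\omega+b$, it traps $\theta-y$, so $\rho=1$. Hence $\{\rho=0\}=[0,C_0]$ and $\{\rho=1\}=[C_1,\infty)$ with $0<C_0<C_1$.

It remains to show that the interiors of these two sets are hyperbolic; the case $C=0$ is clear. Suppose the period map at some $C>0$ is parabolic or the identity. At a fixed point normalize $|p|=|q|=1$ at $\theta=0$. By (6), $\partial y(\theta)/\partial y(0)=|q|^{-2}$. The derivative of $y(2\pi)$ with respect to $C$ at that point is therefore

$$\frac1\omega\int_0^{2\pi}|q|^2\cos(\theta-y)\,d\theta=\frac{2\pi J}{\omega}>0 .$$

The displacement $y(2\pi)-y(0)-2\pi\rho$ does not change sign as $y(0)$ varies. So a small change of $C$ in the appropriate direction removes all fixed points. This is impossible in the interior of either set. ∎

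The thresholds can be computed. For $n\ge\frac12$, let $F_n(C)$ be the positive continued fraction defined by

$$F_n=2\omega n-1+\cfrac{b^2}{2\omega n+1+\cfrac{C^2}{F_{n+1}}}\, .$$

Then $C_0$ and $C_1$ are the unique positive roots of

$$C_0^2=(b-1)F_1(C_0),\qquad C_1=F_{1/2}(C_1).\tag{8}$$

The argument is the classical one for Mathieu's equation. Each equation has a positive root, since $F_n$ is continuous, positive and bounded in $C$. The ratios

$$\frac{p_n}{q_{n-1}}=\frac C{F_n},\qquad \frac{q_n}{p_n}=\frac b{2\omega n+1+C^2/F_{n+1}}$$

define a rapidly decaying solution of (7) for $n>0$. The two equations in (8) are the conditions, for integer and half-integer $n$ respectively, that it extend to all $n$ with $p_{-n}=q_n$. We obtain a periodic or antiperiodic solution of (6) with $p=\bar q$ and $y=-2\arg q$. The root is then not hyperbolic, and $\rho$ is even in the first case and odd in the second. Lemma 1 identifies the roots as $C_0$ and $C_1$.

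For $b=1.1$ and $\omega=1$, equation (8) gives $C_0\approx0.374$ and $C_1\approx0.566$.

#### 2. Sign of the feedback

By the last equation of (2), the mean effect of a locked E cell on $\delta$ is governed by

$$A(C)=\langle\sin(y_+-\theta)\rangle .$$

This function is analytic on the hyperbolic set, and shifting $\theta$ by $\pi$ shows that it is odd in $C$. Its sign is not evident, since below threshold $y_+-\theta$ runs through the whole circle. We find the sign by continuing $y_+$ to complex time.

**Lemma 2.** *We have $A(C)>0$ for $0<C<C_0$ and for $C>C_1$. Moreover $A'(0)>0$, and $A(C)\to0$ as $C\uparrow C_0$.*

*Proof.* Consider any path of parameters $(\lambda,b,C)$, with $\lambda$ real and $b,C>0$, along which the period map of (4) is hyperbolic. Assume that

$$b(b-3C)>\lambda^2\tag{9}$$

at its initial point. We will show that along the whole path

$$\langle\sin(y_+-\theta)\rangle>0,\qquad \langle\sin y_+\rangle<0.\tag{10}$$

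The Floquet solution belonging to $y_+$ is $(p,q)=\tau^\nu(\hat p,\hat q)$. Here $\nu$ is complex, and $\hat p,\hat q$ are holomorphic on $\mathbb C\setminus\{0\}$ with no common zero. So $w=e^{iy_+}$ extends meromorphically to $\mathbb C\setminus\{0\}$. As a map to the Riemann sphere it depends continuously on the parameters, uniformly on compact sets. By reflection, $w(1/\bar\tau)=1/\overline{w(\tau)}$. Let $\mathcal H$ be the open lower half-plane.

*Step 1. We have $w(\tau)\in\mathcal H$ for all $\tau\ne0$ with $\operatorname{Im}\tau\le0$.*

First, $w(\pm1)$ is never real. Otherwise $y_+(\theta)$ and the solution $-y_+(-\theta)$ would agree modulo $2\pi$ at $\theta=0$ or $\theta=\pi$, and hence everywhere. But one attracts and the other repels. On each real half-axis (5) has real coefficients, so its flow preserves $\mathcal H$. If $w(\pm1)\in\mathcal H$, then $w\in\mathcal H$ on both half-axes.

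Next choose $R_0\ge1$ with $(CR_0+b)(b-3C/R_0)>\lambda^2$. Write $\tau=Re^{i\phi}=s^2$, with $-\pi\le\phi<0$ and $s$ in the fourth quadrant. Wherever $w$ is real, (5) gives

$$\operatorname{Im}\frac{dw}{ds}=\frac{\sin(\phi/2)}{\omega\sqrt R}\Big[CR+b-2\lambda w+\Big(b-\frac CR(1+2\cos\phi)\Big)w^2\Big].$$

For $R\ge R_0$ the quadratic in brackets is positive definite, so this derivative is negative. The same holds at $w=\infty$ in the coordinate $-1/w$. Hence $w$ cannot leave $\mathcal H$ as $s$ moves horizontally to the right in the region $R\ge R_0$. Every point of that region is reached in this way from the arc $R=R_0$ or from the imaginary $s$-axis, which is the negative $\tau$-axis.

Together with reflection, this shows that the assertion holds as soon as it holds on the compact set

$$1\le|\tau|\le R_0,\qquad \operatorname{Im}\tau\le0 .$$

The same $R_0$ serves for nearby parameters, so the assertion is an open condition along the path.

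It is also a closed condition. A limiting $w$ takes values in the closure of $\mathcal H$ in the sphere. Since $w(\pm1)$ is not real, $w\in\mathcal H$ on the real half-axes. The open mapping theorem gives the same conclusion for $\operatorname{Im}\tau<0$.

Finally, (9) allows $R_0=1$ and implies $b>C+|\lambda|$. Then $[-\pi,0]$ is trapping, so $y_+\in(-\pi,0)$ and $w\in\mathcal H$ on the unit circle. The assertion holds at the initial point, and hence along the path.

*Step 2. Expansion over the poles.*

The poles of $w$ are the zeros $\zeta$ of $\hat q$. None lies on the unit circle, and by Step 1 all have $\operatorname{Im}\zeta>0$.

For $|\tau|\ge1$, the pair $(p/s,q)$ solves a linear system in $s=\sqrt\tau$ with bounded coefficients. Hence $\log|\hat q|\le O(|\tau|^{1/2})$ at infinity. Using $(p,sq)$ and the variable $1/s$ gives $\log|\hat q|\le O(|\tau|^{-1/2})$ at zero.

Let $m$ be the winding number of $\hat q$ on the unit circle. Splitting the Laurent series of $\log(\tau^{-m}\hat q)$ writes $\tau^{-m}\hat q$ as a function of $\tau$ times a function of $1/\tau$, each holomorphic and zero-free on the closed unit disk. Each factor extends to an entire function of order at most $1/2$. By Hadamard's theorem,

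$$\hat q=c\,\tau^m\prod_{|\zeta|>1}(1-\tau/\zeta)\prod_{|\zeta|<1}(1-\zeta/\tau),$$

with absolutely convergent products.

Put $\tau_0=C/b$. The second equation of (6) reads

$$2\omega\,\frac{Dq}{q}+\lambda=b\,(\tau-\tau_0)\,\frac w\tau .$$

Both sides vanish at the real point $\tau_0$, because it is not a pole of $w$. We insert the product, subtract the value at $\tau_0$, and divide by $\tau-\tau_0$. The result is

$$\frac{w(\tau)}{\tau}=\frac{2\omega}{b}\sum_\zeta\frac{\zeta}{(\zeta-\tau)(\tau_0-\zeta)}.\tag{11}$$

Averaging $w/\tau$ and $w$ over the unit circle and taking imaginary parts gives

$$
\langle\sin(y_+-\theta)\rangle=\frac{2\omega}{b}\sum_{|\zeta|>1}\frac{\operatorname{Im}\zeta}{|\tau_0-\zeta|^2},\qquad
\langle\sin y_+\rangle=-\frac{2\omega\tau_0}{b}\sum_{|\zeta|<1}\frac{\operatorname{Im}\zeta}{|\tau_0-\zeta|^2}.
$$

Neither sum is empty. With no poles outside the circle, (11) would make $w$ holomorphic at infinity, and $C\tau$ would be the only unbounded term in (5). With no poles inside, $w$ would be holomorphic and vanish at $0$, and (5) would give $b=0$. This proves (10).

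*Step 3. Conclusion.*

For $0<C<C_0$, apply (10) to the path $(1,b,C)$, starting from small $C$.

For $C>C_1$, observe that $\theta-y$ solves (4) with $(\lambda,b,C)$ replaced by $(\omega-1,C,b)$. These parameters satisfy (9) when $C$ is large. The second inequality in (10) gives $\langle\sin(\theta-y_+)\rangle<0$, which is $A(C)>0$.

The logarithm of the multiplier of $y_+$ is $(2\pi/\omega)\big(b\langle\sin y_+\rangle-CA\big)$. It tends to zero as $C\uparrow C_0$, and both terms are negative, so $A\to0$. Lastly, linearizing (4) at the rest state gives

$$A'(0)=\frac{\gamma}{2(\gamma^2+\omega^2)}>0,\qquad \gamma=\sqrt{b^2-1}.\qquad ∎$$

### B. OEO chain

#### 1. Weak feedback

The two lemmas divide the phase space into three zones. The E cell is silent for $Kr<C_0$, it skips cycles for $C_0<Kr<C_1$, and it fires once per cycle for $Kr>C_1$. The coherence grows in the first and third zones. The next theorem shows that the second cannot be crossed.

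**Theorem 1.** *Fix $b>1$, $\omega\ge1$ and $K>0$, and let $d=0$.*

*(a) If $K<C_0$, then $P(a,K)=1$ for all sufficiently small $a$.*

*(b) Let $C_0<u<v<\min(K,C_1)$. For all sufficiently small $a$, no solution has $Kr\le u$ at one time and $Kr\ge v$ at another.*

*(c) If $K>C_0$, then*

$$
\lim_{a\to0}P(a,K)=
\begin{cases}
0,& C_0<K\le C_1,\\[4pt]
\dfrac2\pi\arccos\dfrac{C_1}{K},& K>C_1 .
\end{cases}
$$

*Moreover, conditioned on $Kr(0)<C_0$, the peak coherence $\sup_{t\ge0}r(t)$ tends to $C_0/K$ in probability.*

*Proof.* (a) Every value of $K\cos\delta$ is hyperbolic. At $a=0$, the map $\Pi$ on the $(y,\delta)$ torus has an attracting circle of fixed points and a repelling one. Every other orbit runs from the second to the first. By (T4) and compactness, both circles persist for small $a$, and every orbit off the repelling circle is asymptotic to an orbit on the attracting one.

By (2), the map on the attracting circle is

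$$\delta\mapsto\delta-\frac{2\pi a}{\omega}h(\delta)+O(a^2),\qquad h(\delta)=A(K\cos\delta)\sin\delta,\tag{12}$$

with the error measured in $C^1$. By Lemma 2, $h$ has exactly four zeros. At $\delta=0,\pi$ we have $h'=A(K)>0$, and at $\delta=\pm\pi/2$ we have $h'=-KA'(0)<0$.

So (12) has exactly four fixed points, all hyperbolic, and every orbit converges to one of them. The two stable ones lie exactly at $\delta=0,\pi$, because those circles are invariant. The other two are saddles of $\Pi$. Only the repelling circle and the stable manifolds of the saddles can fail to synchronize, and they have measure zero.

(b) For $C_0<C<C_1$, the period map of (4) has a unique fixed point $\xi(C)$ in the open disk. Complex conjugation reverses this map, so $\xi$ is real. Introduce

$$e^{i\varphi}=\frac{e^{iy}-\xi}{1-\xi e^{iy}},\qquad I=\rho(C),\qquad C=K\cos\delta .$$

By Lemma 1, these are analytic coordinates on the annulus where $0<\delta<\pi/2$ and $u<C<v$. In them $G$ is $(\varphi,I)\mapsto(-\varphi,I)$, and at $a=0$ the map $\Pi$ is $(\varphi,I)\mapsto(\varphi+2\pi I,I)$.

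Choose a Diophantine $\alpha\in(\rho(u),\rho(v))$. For small $a$, (T1) gives an invariant curve close to $I=\alpha$. Since $\dot\delta=O(a)$, the torus swept out by this curve lies in $u<Kr<v$. This torus and its image under the exchange of $x$ and $z$ separate $\{Kr\le u\}$ from $\{Kr\ge v\}$.

(c) By exchanging $x$ and $z$ if necessary, we may take $\delta(0)$ uniform on $(0,\pi/2)$ and independent of $\theta(0)$ and $y(0)$. By (b), solutions with $Kr(0)\le u$ do not synchronize. Letting $u$ increase to $\min(K,C_1)$ gives the upper bound on $P$. Letting $v$ decrease to $C_0$ gives the upper bound on the peak coherence.

For the lower bounds, let $L\subset[0,\pi/2)$ be a compact interval on which $K\cos\delta$ is hyperbolic. By Lemma 2, $A\ge A_L>0$ on $L$. Fix a small $\eta>0$. For small $a$, the contraction in $y$ keeps an orbit of $\Pi$ in the strip $|y-y_+(0)|\le\eta$ for as long as $\delta$ remains in $L$. Now

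$$\frac{d}{dt}\log\tan\frac\delta2=-a\sin(y-\theta).$$

Each return in the strip therefore lowers $\log\tan(\delta/2)$ by

$$\frac{2\pi a}{\omega}\big(A+O(\eta+a)\big)\ge\frac{\pi aA_L}{\omega}.$$

Discard the initial data within $\epsilon$ of the repelling solution of (4) or of the endpoints of $L$. They have measure $O(\epsilon)$. The remaining data over $L$ enter the strip in a number of returns bounded independently of $a$, during which $\delta$ changes by $O(a)$.

If $K>C_1$, take $L=[0,\arccos(C_1/K)-\epsilon]$. The remaining data then have $\delta\to0$, which gives the lower bound on $P$.

For the peak coherence, take $L=[\arccos(C_0/K)+\epsilon,\ \pi/2-\epsilon]$. The remaining data then leave $L$ through its left endpoint. In both cases we finish by letting $\epsilon\to0$. ∎

For example, take $b=1.1$, $\omega=1$ and $c_{eo}=0.3$. At weak feedback the synchronous 1:1 solution is stable, but the limiting probability of synchronization is only about $0.22$.

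#### 2. Feedback of any strength

On the synchronous torus $x=z$, system (1) is the OE pair of [1] with coupling strengths $a$ and $K$. Let $\rho_a(K)$ be its rotation number.

**Theorem 2.** *Fix $b>1$, $\omega\ge1$ and any $a\in(0,\omega)$, and let $d=0$. If $\rho_a(K)$ is Diophantine, then no solution with $x(0)\ne z(0)$ modulo $2\pi$ synchronizes. The set of such $K$ has positive Lebesgue measure.*

*Proof.* Let $\Gamma_0=\{\delta=0\}$, a circle in the cylinder $\mathbb T\times\mathbb R$. By (T2), every forward orbit in $\Gamma_0$ is dense in it. A synchronizing solution can be represented with $\delta\to0$, and by symmetry with $\delta>0$. It suffices to find, for each $\epsilon>0$, a noncontractible curve in $0<\delta<\epsilon$ whose upper side is forward invariant. There are two cases.

Suppose first that every noncontractible simple closed curve in $|\delta|<\epsilon$ meets its image. Then (T3) gives an invariant curve in this strip other than $\Gamma_0$. It cannot meet $\Gamma_0$, since it would then contain $\Gamma_0$. Either it or its reflection in $\delta=0$ is the required curve.

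Otherwise some such curve $\Gamma$ is disjoint from $\Pi\Gamma$. Since $\Pi$ preserves the ends of the cylinder, one of the two closed sides $S$ of $\Gamma$ is mapped into its own interior. The set $S\cap\Gamma_0$ is closed and forward invariant, so it is empty or all of $\Gamma_0$. In the latter case $\Gamma_0=\Pi\Gamma_0$ lies in the interior of $S$. Either way $\Gamma$ misses $\Gamma_0$, and after a reflection it lies in $0<\delta<\epsilon$.

If $\Pi\Gamma$ lies above $\Gamma$, we are done. If it lies below, then $\Pi^{-1}\Gamma$ lies above $\Gamma$. By (3), $\Pi(G\Gamma)=G\Pi^{-1}\Gamma$ then lies above $G\Gamma$, so $G\Gamma$ is the required curve.

The statement about measure follows by an argument of Herman [18]. The function $\rho_a$ is continuous. The trapping intervals used in Lemma 1 show that it equals $0$ for small $K$ and $1$ for large $K$. If $\rho_a(K_*)$ is Diophantine, conjugating by the diffeomorphism in (T2) gives

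$$\rho_a(K)-\rho_a(K_*)=O(|K-K_*|).$$

A function with this property at every point of a null set maps that set to a null set. But the image of our set contains almost every point of $(0,1)$. ∎

#### 3. Heterogeneity

The invariant tori depend on the exact symmetry (3). When the frequencies differ, the barrier gives rise to a stable periodic solution, which does not. Let $\delta_0=\arccos(C_0/K)$.

**Theorem 3.** *Fix $b>1$, $\omega\ge1$ and $K>C_0$, and let $d=a\Delta$. There is $\Delta_0>0$ such that the following holds for each $\Delta\in(0,\Delta_0)$ and all sufficiently small $a$, depending on $\Delta$.*

*(a) System (1) has an exponentially stable periodic solution on which $y$ does not wind around the circle. On it $x-z=2\delta_\Delta+O(a)$, where $\delta_\Delta\downarrow\delta_0$ as $\Delta\to0$.*

*(b) If $K>C_1$, it has a second exponentially stable periodic solution, on which the E cell fires once per cycle and $x-z=O(\Delta+a)$.*

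*These solutions persist under all sufficiently small $C^1$ perturbations of (1).*

*Proof.* Over a compact interval of $\delta$ on which $K\cos\delta$ is hyperbolic, (T4) gives a normally attracting, locally invariant curve of $\Pi$. The map on it is (12) with $h$ replaced by $h-\Delta$. Each root of $h=\Delta$ with $h'>0$ therefore gives, for small $a$, an exponentially stable periodic solution within $O(a)$ of that root.

By Lemma 2, $h>0$ on $(\delta_0,\pi/2)$ and $h\to0$ as $\delta\downarrow\delta_0$. The attracting fixed point of the period map of (4) is a bounded root of a quadratic whose coefficients are analytic in $C$. It is thus analytic in $\sqrt{C_0-C}$ near $C_0$, and so $h$ is analytic in $\sqrt{\delta-\delta_0}$. It follows that $h'$ has a constant sign just to the right of $\delta_0$, and this sign must be positive. For small $\Delta$ we obtain the root $\delta_\Delta$ in (a).

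For (b), use $h(0)=0$ and $h'(0)=A(K)>0$. Persistence follows from hyperbolicity of the two solutions. ∎

So one E cell is enough for bistability. In the first solution the phase difference does not vanish with the heterogeneity. It settles just short of the coherence at which the E cell would fire.

### C. Larger networks

#### 1. Many E cells

Replace the E cell by any connected graph of $n$ identical E cells, for instance a two-dimensional patch. Couple neighbors by $c_{ee}\sin(y_k-y_j)$, and attach each oscillator to one cell with strengths $c_{oe}=a$ and $c_{eo}=nK/2$.

**Corollary.** *With the parameters of Theorem 3 fixed, its stable periodic solutions persist in this network for all sufficiently large $c_{ee}$.*

*Proof.* In the time $c_{ee}t$, the limit $c_{ee}\to\infty$ has the manifold of equilibria $y_1=\dots=y_n$. It is normally attracting because the graph is connected. The coupling terms between E cells cancel in the mean of the $\dot y_j$, so the reduced flow is (1). By (T4), the flow on the perturbed manifold, in the original time, is an $O(1/c_{ee})$ perturbation of (1) in $C^1$. ∎

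#### 2. Many O cells

Now let $N$ identical oscillators share one E cell:

$$\dot x_j=\omega+a\sin(y-x_j),\qquad \dot y=f(y)+\frac KN\sum_{j=1}^N\sin(x_j-y).\tag{13}$$

Let $Z_N=N^{-1}\sum_j e^{ix_j}$ be the order parameter. For $r_1\in(0,1)$, we measure the initial departure from incoherence by

$$\mu=\sum_{k\ge1}r_1^{k-1}\Big|\frac1N\sum_{j=1}^Ne^{ikx_j(0)}\Big| .$$

**Theorem 4.** *Fix $b>1$, $\omega\ge1$, $K>C_0$ and $r_1\in(C_0/K,1)$. For every sufficiently small $a$ and every $\eta\in(0,1)$ there is $c>0$, independent of $N$ and of the initial data, such that*

$$|Z_N(t)|\le r_1+\mu\qquad\text{for }\ 0\le t\le c\,\mu^{-1+\eta}.$$

*For a continuum of oscillators with uniformly distributed initial phases, the order parameter has modulus less than $r_1$ for all $t\ge0$.*

For independent uniform phases, $\mathbb E\mu\le N^{-1/2}/(1-r_1)$. With probability tending to one, the bound then lasts for a time of at least $N^{1/2-o(1)}$. For equally spaced phases, $\mu=r_1^{N-1}/(1-r_1^N)$, and the time is exponential in $N$.

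*Proof.* We use the reduction of [10, 11, 19]. Every $e^{ix_j}$ solves

$$\dot X=i\omega X+\frac a2\big(e^{iy}-e^{-iy}X^2\big).$$

The flow $M_t$ of this equation consists of automorphisms of the disk. Put $Z=M_t(0)$. For $k\ge1$, the $k$th Taylor coefficient of $M_t$ has modulus $(1-|Z|^2)|Z|^{k-1}$. Hence $|Z_N-Z|\le\mu$ as long as $|Z|\le r_1$. Since $Z(0)=0$, it suffices to bound from below the time that $|Z|$ needs to reach $r_1$.

Writing $Z=re^{i(\theta+\pi/2)}$, we have for $0<r\le r_1$

$$
\begin{aligned}
\dot\theta&=\omega-\tfrac a2(r+1/r)\cos(\theta-y),\\
\dot y&=f(y)+Kr\cos(\theta-y)+e(t),\qquad |e(t)|\le K\mu,\\
\dot r&=\tfrac a2(1-r^2)\sin(y-\theta).
\end{aligned}\tag{14}
$$

Choose $r_*$ with $C_0/K<r_*<\min(r_1,C_1/K)$ and $\alpha=\rho(Kr_*)$ Diophantine. Fix a thin annulus about $r=r_*$ within these bounds. For small $a$ we have $\omega/2<\dot\theta<2\omega$ there.

When $e=0$, the return map $\Pi$ of (14) is reversed by $G(y,r)=(-y,r)$. The proof of Theorem 1(b) gives an invariant curve near $r=r_*$, and the torus through it cannot be crossed. This proves the continuum statement, for which $\mu=0$.

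For $\mu>0$ we use a Birkhoff normal form. By (T1), there are coordinates $(\psi,I)$ in which the curve is $I=0$, the coordinate $I$ increases with $r$, and $G(\psi,I)=(-\psi,I)$. On the curve, $\Pi$ is rotation by $\beta=2\pi\alpha$. We claim that, for any $k\ge2$, the coordinate $I$ can be chosen so that

$$I\circ\Pi=I+O(I^k).\tag{15}$$

Initially $I\circ\Pi=e^{g(\psi)}I+O(I^2)$. At a later stage, $I\circ\Pi=I+g(\psi)I^j+O(I^{j+1})$ with $j\ge2$. In either case the identity $I\circ\Pi^{-1}=I\circ\Pi\circ G$ gives $g(-\psi)=-g(\psi-\beta)$. So $g$ has mean zero.

Since $\alpha$ is Diophantine, the equation $\chi(\psi+\beta)-\chi(\psi)=g(\psi)$ has a unique smooth solution of mean zero. This solution is even, because $\chi(-\psi)$ solves the same equation. Replacing $I$ by $e^{-\chi}I$ in the first case, or by $I-\chi I^j$ in the second, removes $g$ and keeps the symmetry. Induction proves (15).

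Extend $I$ smoothly over a slightly larger annulus, keeping it negative below the curve and positive above. By compactness, there are $c_1,M>0$ with $(I\circ\Pi)/I\ge c_1$ and $|I\circ\Pi-I|\le M|I|^k$. By Gronwall's inequality, after increasing $M$, the term $e(t)$ changes the value of $I$ at the next return by at most $M\mu$.

Consider the values $I_n$ at successive returns during a crossing of the annulus. Since $\dot r=O(a)$, the first is below a fixed negative constant and the last is positive. Put $\ell=\mu^{1/k}$ and let $\mu$ be small. Let $n_2$ be the first index with $I_n\ge0$, and let $n_1<n_2$ be the last earlier index with $I_n<-\ell$. Then

$$I_{n_1+1}\le-c_1\ell+M\mu\le-c_1\ell/2 .$$

Each further step up to $n_2$ raises $I_n$ by at most $M\ell^k+M\mu=2M\mu$. The crossing therefore takes at least $c_1\mu^{-1+1/k}/(4M)$ returns, each lasting at least $\pi/\omega$. Choosing $k\ge1/\eta$ proves the theorem for small $\mu$. The other values of $\mu$ are covered by decreasing $c$, since $\dot r\le a/2$. ∎

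## IV. Discussion

At weak feedback, a silent E cell draws the oscillators together, and their growing coherence increases the forcing on it. If the forcing reaches the firing threshold, the cell begins to skip cycles, and reversibility cancels its net effect on the phase difference. Oscillators that start in the silent zone can then never reach the coherence needed for 1:1 firing, even when the synchronous 1:1 solution is stable. This is compatible with the observation in [1] that firing widens the range of frequency differences over which a locked solution exists. That observation concerns existence and local stability, whereas the barrier limits the basin.

Several questions remain. Theorems 1, 3 and 4 give no explicit bound on the feedback, and Theorem 1 leaves out the single value $K=C_0$. We have not described the long-time motion of all the trapped solutions when $d=0$. For a finite population we have only a lower bound on the escape time, and we do not know whether escape occurs. Lemma 1 uses $\omega\ge1$, so slower oscillators, which can make the cell fire several times per cycle, need a separate treatment. Finally, coupling between E cells breaks the symmetry (3), and we have handled it only when it is strong. It would be interesting to know whether the chaos reported in [1] for two E cells arises from the breakup of the tori found here.
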